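# The Smoothed Satisfaction of Voting Axioms without Strict Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia (2021) determined the smoothed satisfaction of the Condorcet criterion and of participation when every distribution available to the adversary gives every ranking probability at least $\epsilon>0$. We remove this assumption. For a fixed number of alternatives and an arbitrary set $\Pi$ of distributions, we show that the worst-case violation probability is zero, exponentially small, or within a constant factor of an explicit volume ratio. For every semialgebraic $\Pi$ we classify the smoothed satisfaction into seven cases. One of them is $1-\Theta(n^{-\gamma})$, which is absent from Xia's theorems on the Condorcet criterion. For both axioms, the possible exponents $\gamma$ are exactly the positive rationals. For finite $\Pi$ they are exactly the positive dyadic rationals.

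## 1 Introduction

With four or more alternatives, no resolute voting rule satisfies both the Condorcet criterion (CC) and participation (Par) [10]. It is therefore natural to compare rules by how often they fail. In the smoothed framework of Xia [2], an adversary assigns each of $n$ agents a distribution from a set $\Pi$, and the votes are drawn independently. The *smoothed satisfaction* of an axiom Ax under a rule $r$ is

$$\widetilde{\mathrm{Ax}}_\Pi(r,n)=\inf_{\vec\pi\in\Pi^n}\Pr_{P\sim\vec\pi}(r\text{ satisfies Ax at }P).$$

Xia [1] proved that, under integer positional scoring rules and the elimination rules built from them, smoothed CC is $1$, $1-e^{-\Theta(n)}$, $\Theta(n^{-1/2})$, $e^{-\Theta(n)}$, or bounded away from both $0$ and $1$. The same paper shows that smoothed Par is $1-\Theta(n^{-1/2})$ for many rules when the convex hull of $\Pi$ contains the uniform distribution.

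These theorems require $\Pi$ to be closed and *strictly positive*: every agent must cast every ranking with probability at least some fixed $\epsilon$. This excludes restricted domains, groups that never cast certain rankings, and Mallows or Plackett–Luce models with arbitrarily weak noise.

**Which rates are possible when rankings may have small or zero probability?**

For a single distribution one can simply discard the unused rankings. New behavior begins with two.

**Example 1 (A new rate under plurality).** Take three alternatives. Let $\pi^1$ be uniform on $\{213,312\}$, let $\pi^2$ be uniform on $\{123,213,231\}$, and let $\Pi=\{\pi^1,\pi^2\}$. The smoothed CC of plurality is $1-\Theta(n^{-1/4})$. The adversary attains this order by giving $\pi^2$ to about $\sqrt n$ agents. The proof is in Appendix B.2.

### 1.1 Our Contributions

**First, arbitrary models (Theorem 1 and Lemma 1).** We determine the order of the violation probability with no assumption on $\Pi$. For CC under positional scoring rules, the scores may also be arbitrary real numbers.

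**Second, a classification (Theorem 2).** For semialgebraic $\Pi$ we classify smoothed CC and smoothed Par, including the cases where satisfaction tends to zero. This covers all the rules studied in [1].

**Third, the exact set of exponents (Theorem 3).** Every violation exponent allowed by Theorem 2 occurs, for both axioms.

| Model $\Pi$ | Violation probability $\Theta(n^{-\gamma})$, $\gamma>0$ | Polynomially small satisfaction |
|---|---|---|
| Closed, strictly positive [1] | CC: never; Par: $\gamma\in\frac12\mathbb Z$ | CC: $\Theta(n^{-1/2})$ |
| Finite | exactly the dyadic rationals | rational exponent, up to logarithms |
| Semialgebraic | exactly the rationals | rational exponent, up to logarithms |

**Limitations.** As in [1], the number of alternatives is fixed. When satisfaction tends to zero polynomially, we determine it only up to a power of $\log n$. Such factors do occur. In this range we give no test as explicit as the one in [1] for strictly positive models.

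### 1.2 Related Work and Discussions

**Smoothed social choice.** The closest works are [1] and the theorem on Poisson multinomial variables in polyhedra [3] on which it rests. The later results on impossibilities [4] and coalitional influence [5] also assume strict positivity, and [5] names it as the main limitation of its model. Flanigan, Halpern and Psomas [6] ask what happens when some rankings have low or zero probability. They obtain bounds for resolvability and group strategyproofness under Mallows noise. Caizergues et al. [7] give precise asymptotics for the probability of a Condorcet winner with i.i.d. votes.

**Techniques.** The polyhedral description of axioms and the seven-case format come from [1]. Central limit theorems for Poisson multinomial variables [8, 9] have additive errors, whereas we need multiplicative bounds. We take from Diakonikolas, Kane and Stewart [8] the use of Fourier analysis together with the ellipsoid of $I+\Sigma$, where $\Sigma$ is the covariance. The repeated square roots behind our dyadic exponents resemble those in Sturm's error bounds for linear matrix inequalities [15].

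## 2 Preliminaries

Fix $m\ge3$ alternatives and a nonempty set $\Pi$ of distributions over rankings. Let $S$ be the set of rankings that have positive probability under some member of $\Pi$, and let $q=|S|$. The histogram of the random profile is $X\in\mathbb Z_{\ge0}^S$. Constants $c,C>0$ may depend on $m$, $\Pi$ and the rule, and may change from line to line. We write $f\asymp g$ for $f=\Theta(g)$, and $\overline{\mathrm{CH}}$ for closed convex hull.

**Rules and axioms.** For $x\in\mathbb R^S$, let $w_x(a,b)$ be the weight of the rankings with $a\succ b$ minus the weight of the others. Alternative $a$ is the *Condorcet winner* if $w_x(a,b)>0$ for all $b\ne a$. CC fails at a profile if there is a Condorcet winner and it is not among the winners. Par fails if some agent obtains a winner she strictly prefers by abstaining.

A *positional scoring rule* is given by real numbers $s_1\ge\dots\ge s_m$ with $s_1>s_m$. It selects all alternatives of maximum total score $s_x(a)$. A *refinement* selects a nonempty subset of these.

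An *integer generalized irresolute scoring rule* (int-GISR) is a rule whose outcome depends only on the signs of finitely many integer linear forms in the histogram [1]. Examples are integer scoring rules, STV, maximin, Copeland, ranked pairs, Schulze and Black's rule, with or without lexicographic tie-breaking. *Condorcetified plurality* elects the Condorcet winner if there is one, and a plurality winner otherwise.

**Semialgebraic models.** A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. Finite sets are semialgebraic. So are the Mallows family with dispersion in $[0,1]$ and the full Plackett–Luce family.

**The volume ratio.** The *moments* of one vote with law $\pi$ are $z(\pi)=(\pi,\operatorname{diag}\pi-\pi\pi^\top)$. Thus $X$ has mean and covariance $(\mu,\Sigma)=\sum_jz(\pi_j)$. Let $\mathcal M=\overline{\mathrm{CH}}\{z(\pi):\pi\in\Pi\}$. For $z=(\mu,\Sigma)$ put

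$$\|v\|_z^2=v^\top(I+\Sigma)^{-1}v,\qquad E_t(z)=\{x:\|x-\mu\|_z\le t\},\qquad D(z)=\sqrt{\det(I+\Sigma)}.$$

Note that $\|v\|_z$ is at most the Euclidean norm $|v|$.

**Definition 1.** For a polyhedral cone $K\subseteq\mathbb R^S_{\ge0}$, let $K^t$ be the set of points of $\mathbb R^S$ within Euclidean distance $t$ of $K$. Define

$$v_t(K,z)=\frac{\operatorname{vol}(E_t(z)\cap K^t)}{D(z)},\qquad \Phi_K(n)=\sup_{z\in n\mathcal M}v_1(K,z).$$

## 3 The Smoothed Satisfaction of CC and Par

Fix a positional scoring rule. Call an ordered pair $(a,b)$ *feasible* if some profile with votes in $S$ has Condorcet winner $a$ and gives $b$ a higher score than $a$. Call a feasible pair *critical* if $\overline{\mathrm{CH}}(\Pi)$ meets the cone

$$K_{ab}=\{x\in\mathbb R_{\ge0}^S:\ s_x(b)\ge s_x(a)\text{ and }w_x(a,c)\ge0\text{ for all }c\ne a\}.$$

**Theorem 1 (Smoothed CC: positional scoring rules, arbitrary models).** *For every $\Pi$, every positional scoring rule $r$ and all large $n$,*

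$$\widetilde{\mathrm{CC}}_\Pi(r,n)=\begin{cases}1&\text{if no pair is feasible},\\ 1-e^{-\Theta(n)}&\text{if some pair is feasible and none is critical},\\ 1-\Theta\big(\max_{(a,b)\text{ critical}}\Phi_{K_{ab}}(n)\big)&\text{otherwise}.\end{cases}$$

*If $S$ contains all rankings, or if $s_1>\dots>s_m$, the same holds for every refinement of $r$.*

**Intuition.** Under strict positivity, $E_1(z)$ is roughly a disc of radius $\sqrt n$ and thickness $1$. A full-dimensional cone through its center covers a constant fraction of it, so $\Phi_{K_{ab}}\asymp1$. In general, most agents may fluctuate only inside a proper subspace. A group of $\sqrt n$ other agents can hide its drift in those fluctuations while adding fluctuations of size $n^{1/4}$ in new directions. This step can be repeated.

**Theorem 2 (Smoothed CC and Par: semialgebraic models).** *Let $\Pi$ be semialgebraic and let $r$ be an int-GISR. Let Ax be CC, or let Ax be Par and $r$ resolute. There is a modulus such that, for large $n$ in each residue class, $\widetilde{\mathrm{Ax}}_\Pi(r,n)$ has one of the following forms, where $\gamma$ is a positive rational:*

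1. $1$;
2. $1-e^{-\Theta(n)}$;
3. $1-\Theta(n^{-\gamma})$;
4. *bounded away from $0$ and $1$;*
5. *between $cn^{-\gamma}$ and $n^{-\gamma}(\log n)^C$;*
6. $e^{-\Theta(n)}$;
7. $0$.

*If $\Pi$ is finite, then $\gamma$ in case 3 is dyadic, that is, its denominator is a power of $2$.*

**Theorem 3 (Tightness).** *Consider CC under plurality and Par under Condorcetified plurality, with any tie-breaking. Each statement below holds for a suitable $m$.*

*(a) For every rational $\gamma>0$ there is a compact semialgebraic $\Pi$ for which both smoothed satisfactions are $1-\Theta(n^{-\gamma})$. If $\gamma$ is dyadic, $\Pi$ can be taken finite.*

*(b) There is a compact $\Pi$ for which both are $1-\Theta(1/\log n)$.*

*(c) There is a finite $\Pi$ with smoothed CC equal to $\Theta(n^{-1/2}\log n)$. There is another with smoothed CC equal to $\Theta(n^{-1/6})$ for even $n$.*

By (b), Theorem 2 does not extend to all compact models. By (c), case 5 needs its logarithmic factor, and its exponent need not be dyadic for finite $\Pi$.

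**Proof sketches.** The violating and the satisfying histograms form finite unions of polyhedral sets. Theorems 1 and 2 follow by applying the two lemmas of Section 4 to these sets. Theorem 3 encodes constraints on random walks into majority margins. Full proofs are in Appendix B.

## 4 Beyond CC and Par: Two Categorization Lemmas

A *target* is a set of one of two kinds:

- an *integer target* $T=\{x\in\mathbb Z_{\ge0}^S:Ax\le b\}$, with $A$ and $b$ integral;
- a nonempty *open target* $T=\{x\in\mathbb Z_{\ge0}^S:Ax<0\}$, with $A$ real.

In both cases its *cone* is $K=\{x\in\mathbb R^S_{\ge0}:Ax\le0\}$. Let $T_n$ be the set of points of $T$ with coordinate sum $n$. For any set $T$ of histograms put

$$U_n(T)=\sup_{\vec\pi\in\Pi^n}\Pr(X\in T),\qquad L_n(T)=\inf_{\vec\pi\in\Pi^n}\Pr(X\in T).$$

**Lemma 1 (Maximizing adversary).** *Let $\Pi$ be arbitrary and let $T$ be a target. Let $n\to\infty$ through values with $T_n\neq\emptyset$.*

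*(a) If $K$ misses $\overline{\mathrm{CH}}(\Pi)$, then $U_n(T)=e^{-\Theta(n)}$. Otherwise $U_n(T)\asymp\Phi_K(n)\ge cn^{-q/2}$. Both upper bounds also hold for the event $X\in K$.*

*(b) In the second case, if $\Pi$ is semialgebraic then $U_n(T)\asymp n^{-\gamma}$ for a rational $\gamma\ge0$.*

*(c) If $\Pi$ is finite, this $\gamma$ is dyadic.*

**Lemma 2 (Minimizing adversary).** *Let $\Pi$ be semialgebraic and let $T$ be a finite union of integer targets. There is a modulus such that, for large $n$ in each residue class, one of the following holds: $L_n(T)=0$; $L_n(T)=e^{-\Theta(n)}$; or*

$$cn^{-\gamma}\le L_n(T)\le n^{-\gamma}(\log n)^C\quad\text{for a rational }\gamma\ge0.$$

The proofs are in Appendix A. They use nothing about voting, so Theorem 2 holds for every axiom described by a Boolean combination of integer linear inequalities.

## 5 Future Work

Which logarithmic factors can occur in case 5 of Theorem 2? Which exponents occur for a given $m$? Our constructions use more alternatives as the denominator of a dyadic exponent grows. The dependence of the constants on $m$ is also open.

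## Appendix A. Materials for Section 4

### A.1 Standard tools

**Proximity [11, 12].** For every real matrix $A$ there is $\kappa$ with the following property. If $Ax\le b$ is solvable and $y$ violates each inequality by at most $\delta$, then $y$ is within $\kappa\delta$ of a solution. If $A$ is integral and there is an integer solution, then $y$ is within $\kappa(1+\delta)$ of an integer solution.

**Presburger's theorem.** A set of integer vectors defined from integer linear inequalities by Boolean operations and quantifiers is a Boolean combination of linear inequalities and congruences. In particular, such a subset of $\mathbb N$ is eventually periodic.

**Semialgebraic sets [13].** They are closed under quantifiers. A semialgebraic function of one real variable $n$ is eventually zero or asymptotic to $an^{\gamma}$, with $a\ne0$ and $\gamma$ rational.

**Convex bodies.** The volume of a compact convex $Q\subseteq\mathbb R^q$ is within a factor depending only on $q$ of the largest volume of a simplex in $Q$. Hence $v_t(K,z)$ is within constant factors of a semialgebraic function of $(t,z)$. If $Q$ has positive volume and centroid $0$, then $-Q\subseteq qQ$.

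We also need the following standard two-variable consequence.

**Claim 1.** *Let $F(n,t)\ge0$ be semialgebraic and defined, for each $t\ge1$, for all large $n$. Then either $F(\cdot,t)$ is eventually zero for every large $t$, or there are a rational $\gamma$ and a constant $C$ such that $t^{-C}\le n^\gamma F(n,t)\le t^C$ whenever $t\ge C$ and $n\ge t^C$.*

*Proof.* The set of $t$ for which $F(\cdot,t)$ is eventually zero is semialgebraic. So if the first alternative fails, then $F(n,t)\sim a(t)n^{-\gamma(t)}$ with $a(t)>0$ for all large $t$.

The graph of $F$ lies in the zero set of a nonzero polynomial in $(n,t,F)$. For all but finitely many $t$, two of its monomials in $(n,F)$ must have equal growth order. This leaves finitely many values for $\gamma(t)$. Each is taken on a semialgebraic set, so $\gamma(t)$ is eventually constant.

Then $a(t)$, $1/a(t)$ and the threshold beyond which $n^\gamma F/a(t)\in[\frac12,2]$ are semialgebraic in $t$. They are therefore polynomially bounded. ∎

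### A.2 A local estimate

If $z-z'$ is bounded, then $I+\Sigma$ and $I+\Sigma'$ are comparable quadratic forms. So for $t\ge1$,

$$D(z)\asymp D(z'),\qquad E_t(z)\subseteq E_{Ct}(z'),\qquad v_t(K,z)\le Cv_{Ct}(K,z').\tag{1}$$

**Claim 2.** *Let $X$ be the histogram of any independent votes, with moments $z$. The following hold with constants depending only on $q$ and $t$.*

*(a) $\Pr(X=x)\le Ce^{-\|x-\mu\|_z}/D(z)$ for all $x$.*

*(b) For every $t$ there is $\rho$ such that $\Pr(|X-x|\le\rho)\ge c/D(z)$ for all $x\in E_t(z)$.*

*Proof.* Write $D=D(z)$. The matrix $\Sigma$ is the Laplacian of the graph on $S$ with edge weights $\sigma_{RR'}=\sum_j\pi_j(R)\pi_j(R')$. Let $\psi$ be the characteristic function of $X-\mu$. Its $j$th factor has squared modulus $1-2\sum_{\{R,R'\}}\pi_j(R)\pi_j(R')(1-\cos(\theta_R-\theta_{R'}))$. Hence

$$|\psi(\theta)|\le\exp\Big(-\sum_{\{R,R'\}}\sigma_{RR'}\big(1-\cos(\theta_R-\theta_{R'})\big)\Big).$$

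By the matrix-forest theorem [14], $D^2$ is the sum of $\prod_{e\in F}\sigma_e$ over all rooted spanning forests $F$. Keep only the edges of a forest with the largest product. For uniform $\theta$ on the torus, the differences along these edges are independent and uniform. Each contributes a factor at most $C\sigma_e^{-1/2}$, so

$$\int_{[-\pi,\pi]^S}|\psi|\le C/D.\tag{2}$$

Fourier inversion gives $\Pr(X=x)\le C/D$.

(a) For $x\neq\mu$ let $\lambda=(I+\Sigma)^{-1}(x-\mu)/\|x-\mu\|_z$. Then $|\lambda|^2+\lambda^\top\Sigma\lambda=1$. Tilt each vote to $\pi_j'(R)\propto\pi_j(R)e^{\lambda_R}$. The tilted edge weights are at least $e^{-4}\sigma_{RR'}$, so the tilted point probabilities are at most $C/D$. Since $e^u\le1+u+2u^2$ for $|u|\le2$, we have $\mathbb Ee^{\lambda\cdot(X-\mu)}\le e^{2\lambda^\top\Sigma\lambda}\le e^2$. Now use

$$\Pr(X=x)=\Pr{}'(X=x)\;\mathbb Ee^{\lambda\cdot(X-\mu)}\;e^{-\|x-\mu\|_z}.$$

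(b) Let $g$ be the density of $N(0,\tau^2I)$ with $\tau\ge1$. Put $f(x)=\mathbb Eg(x-X)$ and $D_\tau=\det(\Sigma+\tau^2I)^{1/2}\le\tau^qD$. We compare $f$ with the density of $N(\mu,\Sigma+\tau^2I)$ by Fourier inversion. Write $V=\theta^\top\Sigma\theta$.

On $|\theta|\le\delta$, with $\delta$ small, Taylor expansion of each factor gives $\psi=\exp(-V/2+O(\delta V))$. Hence $|\psi-e^{-V/2}|\le C\delta e^{-V/4}$, and this region contributes an error at most $C\delta/D_\tau$.

On $|\theta|>\delta$ we have $e^{-\tau^2|\theta|^2/2}\le e^{-(\tau^2-1)\delta^2/2}e^{-|\theta|^2/2}$. Both $|\psi|$ and $e^{-V/2}$ have integral at most $C/D$ against $e^{-|\theta|^2/2}$, the first by (2) and periodicity.

The total error is thus at most $C(\delta+\tau^qe^{-(\tau^2-1)\delta^2/2})/D_\tau$. On $E_t(z)$ the Gaussian density is at least $(2\pi)^{-q/2}e^{-t^2/2}/D_\tau$. Choosing $\delta$ small and then $\tau$ large gives $f\ge c/D$ on $E_t(z)$.

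Point probabilities are at most $C/D$. So for large $\rho$, the lattice points farther than $\rho$ from $x$ contribute at most $c/(2D)$ to $f(x)$. Since $g\le1$, (b) follows. ∎

Placing disjoint balls at lattice points gives the first bound below. The second follows by summing Claim 2(a) over shells, since $E_t(z)$ contains at most $Ct^qD(z)$ lattice points for $t\ge1$:

$$|E_t(z)\cap K^t\cap\mathbb Z^S|\le CD(z)\,v_{t+1}(K,z),\qquad\Pr(X\notin E_t(z))\le Ce^{-t/2}.\tag{3}$$

Finally, let $X^{(j)}$ be the histogram without agent $j$, and let $e_R$ be a unit coordinate vector. Counting the agents who vote $R$ gives

$$x_R\Pr(X=x)=\sum_j\pi_j(R)\Pr(X^{(j)}=x-e_R).\tag{4}$$

### A.3 Proof of Lemma 1(a) and (b)

**Step 1: a property of targets.** We have $T\subseteq K^{t_0}$ for some integer $t_0\ge1$. Also, for each fixed $t$, every $n$-histogram in $K^t$ is within a bounded distance of $T_n$.

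For integer targets both statements follow from proximity. For an open target, $T\subseteq K$, and we can fix $u>0$ with coordinate sum $1$ and $Au<0$. An $n$-histogram in $K^t$ is within a bounded distance of some $y\in K$ with sum $n$. For a large constant $M$, rounding $(1-M/n)y+Mu$ to an integer vector of sum $n$ gives a point of $T_n$. In particular, open targets have $T_n\ne\emptyset$ for all large $n$.

For each $R\in S$ fix $\pi^R\in\Pi$ with $\pi^R(R)\ge\eta>0$. Then $U_n(T)\ge\eta^n$. If $K$ misses $\overline{\mathrm{CH}}(\Pi)$, then $\mu$ is always at distance at least $cn$ from $K$, and Hoeffding's inequality settles the first case.

From now on assume that $K$ meets $\overline{\mathrm{CH}}(\Pi)$. If $\mu\in K$, then $E_1(z)\cap K^1$ contains a unit ball. Since $D(z)\le(n+1)^{q/2}$, we get $\Phi_K(n)\ge cn^{-q/2}$.

**Step 2: upper bound.** Let $\mathcal M_0$ be the set of points of $\mathcal M$ with mean in $K$. Each $(\mu_0,\Sigma_0)\in\mathcal M_0$ has an open neighborhood in $\mathcal M$ on which every edge weight is at least half its value in $\Sigma_0$. On this neighborhood $\Sigma_0\preceq2\Sigma$. Let $\mathcal O$ be the union of these neighborhoods.

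If $z\in n(\mathcal M\setminus\mathcal O)$, then $\mu$ is at distance at least $cn$ from $K$, by compactness. In that case $\Pr(X\in K^{t_0})$ is exponentially small.

If $z\in n\mathcal O$, choose $z_0\in n\mathcal M_0$ with $\Sigma_0\preceq2\Sigma$. For $t\ge1$ put $\lambda=t^{-2}$ and $z'=(1-\lambda)z_0+\lambda z\in n\mathcal M$. Then

$$\lambda(I+\Sigma)\preceq I+\Sigma'\preceq2(I+\Sigma).$$

So $x\mapsto(1-\lambda)\mu_0+\lambda x$ maps $E_t(z)\cap K^t$ into $E_1(z')\cap K^1$, and

$$v_t(K,z)\le2^{q/2}t^{2q}\,\Phi_K(n).\tag{5}$$

By Claim 2(a) and (3),

$$\Pr(X\in K^{t_0})\le C\sum_{t\ge t_0}e^{-t}v_{t+1}(K,z)\le C\Phi_K(n).$$

For fixed $t$ and large $n$, (5) holds on all of $n\mathcal M$, because $v_t=0$ outside $n\mathcal O$.

**Step 3: lower bound.** Take a point of $n\mathcal M$ with $v_1\ge\Phi_K(n)/2$. By Carathéodory's theorem and rounding, it is within $O(1)$ of the moments $z$ of some $\vec\pi\in\Pi^n$. By (1), $v_{t_1}(K,z)\ge c\Phi_K(n)$ for a constant $t_1$. Integrating Claim 2(b) over $E_{t_1}(z)\cap K^{t_1}$ gives

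$$\Pr(X\in E_t(z)\cap K^t)\ge c\Phi_K(n),\qquad t=t_1+\rho.$$

By Step 1 and the pigeonhole principle, there are a set $G\subseteq E_t(z)$ of $n$-histograms and a bounded integer vector $u$ such that $\Pr(X\in G)\ge c\Phi_K(n)$ and $G+u\subseteq T_n$. Write $u$ as a sum of boundedly many moves $e_{R'}-e_R$ with $u_R<0<u_{R'}$. We carry out one move at a time.

Every $x\in G$ has $x_R\ge1$. Since $\Sigma_{RR}\le\mu_R$, it also has $x_R\ge\mu_R-t\sqrt{1+\mu_R}$. Together these give $x_R\ge c\mu_R$. Summing (4) over $G$ therefore yields an agent $j$ with

$$\Pr(X^{(j)}\in G-e_R)\ge c\Pr(X\in G).$$

Replace $\pi_j$ by $\pi^{R'}$. The new histogram lies in $G-e_R+e_{R'}$ with probability at least $\eta c\Pr(X\in G)$. The moments have changed by $O(1)$, so by (1) we can repeat the argument with a larger $t$. After the last move we obtain $U_n(T)\ge c\Phi_K(n)$. This proves (a).

If $\Pi$ is semialgebraic, then so is $\mathcal M$, by Carathéodory's theorem. Hence $\Phi_K$ is within constant factors of a positive, bounded semialgebraic function of $n$. This proves (b). ∎

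### A.4 Proof of Lemma 1(c)

Let $\Pi=\{\pi^1,\dots,\pi^k\}$. Label each vote by the distribution that generated it, and pull $T$ back to labeled histograms. This preserves $U_n$ and the kind of target. So we may assume that the supports $S_1,\dots,S_k$ partition $S$.

Write $K=\{x:h(x)\ge0\text{ for all }h\in\mathcal H\}$ with $\mathcal H$ a finite set of linear forms. Define

$$N_i(x)=\sum_{R\in S_i}x_R,\qquad d_R(x)=x_R-\pi^i(R)N_i(x)\quad(R\in S_i).$$

For $z=\sum_i\nu_iz(\pi^i)$, the body $E_1(z)-\mu$ is comparable, up to constant dilations, to

$$\{v:|N_i(v)|\le1,\ |d_R(v)|\le\sqrt{1+\nu_i}\ \text{ for all }i\text{ and }R\in S_i\}.$$

Also $D(z)\asymp\prod_i(1+\nu_i)^{(|S_i|-1)/2}$.

**Step 1: symmetric bodies.** For $x\in K$ with sum $n$, put

$$B(x)=\{v:|N_i(v)|\le1,\ |d_R(v)|\le\sqrt{1+N_i(x)},\ |h(v)|\le1+h(x)\},$$

with $i$, $R\in S_i$ and $h\in\mathcal H$ arbitrary. Let $G(x)=\operatorname{vol}B(x)\big/\prod_i(1+N_i(x))^{(|S_i|-1)/2}$. Call $x$ *$t$-central* if $|d_R(x)|\le t\sqrt{1+N_i(x)}$ for all $i$ and $R\in S_i$.

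If $x$ is $t$-central, take $\nu_i=N_i(x)$. By proximity, $x+B(x)\subseteq E_{t'}(z)\cap K^{t'}$ for a constant $t'$. So (5) gives $G(x)\le C_t\Phi_K(n)$.

Conversely, choose $z$ with $v_1(K,z)\ge\Phi_K(n)/2$, and let $x^*$ be the centroid of $Q=E_1(z)\cap K^1$. Each $h\in\mathcal H$ is at least $-C$ on $Q$. By the centroid property, $|h(y-x^*)|\le q(C+h(x^*))$ for $y\in Q$. Choose $x\in K$ with sum $n$ within $O(1)$ of $x^*$. Then $x$ is $C$-central and $Q-x^*\subseteq CB(x)$, so $G(x)\ge c\Phi_K(n)$.

Thus, for any sufficiently large constant $t$, $\Phi_K(n)$ is comparable to the supremum of $G$ over $t$-central points.

**Step 2: passing to exponents.** Split $K$ into finitely many cones on which no $d_R$ changes sign, and consider one of them. Let $g_1,\dots,g_p$ generate it, each with coordinate sum $1$. Write $x=\sum_j\lambda_jg_j$ with $\lambda_j\ge0$, and define $a\in[0,1]^p$ by $n^{a_j}=\max(1,\lambda_j)$.

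Each function $f$ among $N_i$, $h$ and $|d_R|$ is linear and nonnegative on this cone. Therefore

$$1+f(x)\asymp n^{\hat f(a)},\qquad\hat f(a)=\max\big(\{0\}\cup\{a_j:f(g_j)>0\}\big).$$

A body $\{v:|f_l(v)|\le b_l\}$ defined by fixed spanning forms has volume comparable to the minimum of $\prod_{l\in I}b_l$ over bases $I$. To see this, choose the basis maximizing $|\det(f_l/b_l)_{l\in I}|$ and apply Cramer's rule. Hence $G(x)\asymp n^{\Gamma(a)}$, where

$$\Gamma(a)=\min_{\text{bases }I}\sum_{f\in I}\beta_f(a)-\sum_i\frac{|S_i|-1}{2}\hat N_i(a).$$

Here $\beta_f$ equals $0$, $\hat N_i/2$ or $\hat h$ for $f=N_i$, $f=d_R$ with $R\in S_i$, or $f=h$, respectively.

Cut $[0,1]^p$ into cells of all dimensions by the hyperplanes $a_j=a_l$ and $a_j=2a_l$. On each cell the order of the numbers $0,a_j,a_j/2$ is fixed. A minimum-weight basis depends only on the order of the weights. So $\Gamma$ is linear on each closed cell, with coefficients in $\frac12\mathbb Z$. The set

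$$Z=\{a:\ \max_ja_j=1,\ \ \widehat{|d_R|}(a)\le\hat N_i(a)/2\text{ for all }i\text{ and }R\in S_i\}$$

is a union of closed cells.

**Step 3: the optimum is dyadic.** Each $a\in Z$ gives a $C$-central point with $G\asymp n^{\Gamma(a)}$, by taking $\lambda_j$ proportional to $n^{a_j}$. Conversely, a $C$-central point satisfies the conditions defining $Z$ up to $O(1/\log n)$. For large $n$ its closed cell must meet $Z$, by compactness. By proximity it is then within $O(1/\log n)$ of $Z$.

It follows that $-\gamma$ is the maximum of $\Gamma$ over $Z$, taken over the finitely many cones. This maximum is attained at a vertex of a cell.

Every coordinate of a vertex is $0$ or a power of $1/2$. Otherwise, multiplying all the coordinates not of this form by a common factor near $1$ would preserve every tight equation. Hence $\gamma$ is dyadic. ∎

### A.5 Proof of Lemma 2

Write $L_n=L_n(T)$ and $T=\bigcup_pT^{(p)}$, with cones $K_p$. By continuity we may replace $\Pi$ by its closure, so the infimum is attained.

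**Step 1: the zero case.** We have $L_n=0$ exactly when some choice of $n$ supports of members of $\Pi$ admits no histogram in $T$. By Presburger's theorem this condition is eventually periodic.

By compactness there is $\epsilon>0$ such that every $\pi\in\Pi$ is at least $\epsilon$ on the whole support of some $\pi'\in\Pi$. So $L_n>0$ implies $L_n\ge\epsilon^n$. It remains to show that on each residue class either $L_n\le e^{-cn}$ or the polynomial bounds hold.

**Step 2: setup.** For each $o\in S$, take a separate copy of $S$ and place on it the members of $\Pi$ with $\pi(o)\ge1/q$. Pull $T$ back along the map that forgets the copies. This does not change $L_n$.

After renaming, $S$ is partitioned into blocks $S_1,\dots,S_k$, each with a *base* outcome. Each $\pi\in\Pi$ lives on one block and gives its base probability at least $1/q$. Let $o(R)$ be the base of the block containing $R$, and let $N(x)$ be the vector of block sums of $x$. The vector $\nu=N(X)=N(\mu)$ is not random.

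For a set $\Lambda$ of non-base outcomes, call $(\nu,\ell)$ *$p$-feasible* if some $x\in T^{(p)}$ has $N(x)=\nu$ and $x_\Lambda=\ell$. By Presburger's theorem, this is a Boolean combination of congruences modulo some $d$ and inequalities $\alpha\cdot\nu+\beta\cdot\ell\le b$. Fix one $d$ and one finite set $\mathcal F$ of integer forms $\alpha$ that serve for all $p$ and $\Lambda$. We may assume that $\mathcal F=-\mathcal F$ and that $\mathcal F$ contains the coordinate forms.

Let $d^*$ be a positive integer lying in every nonzero group of the form

$$\Big\{\sum_iu_i:\ u\in d\mathbb Z^k,\ \alpha\cdot u=0\text{ for all }\alpha\in\mathcal F'\Big\},\qquad\mathcal F'\subseteq\mathcal F.\tag{6}$$

Fix a residue class modulo $d^*$. Take any infinite sequence of values $n$ in it, with an optimal $\vec\pi$ for each. Pass to a subsequence on which:

- $\nu\bmod d$ is constant;
- each $\alpha\cdot\nu$ is constant or tends to $\pm\infty$;
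- for each non-base $R$, the mean $\mu_R$ is bounded or tends to infinity.

Let $\mathcal F_0$ contain the constant forms, and $\mathcal F_\infty$ those tending to $+\infty$. Let $\Lambda$ contain the non-base outcomes with bounded mean, and let $h$ be a common bound. Call the other non-base outcomes *heavy*.

A real vector $\nu'$ is *$t$-deep* if it agrees with $\nu$ on $\mathcal F_0$ and has $\alpha\cdot\nu'\ge t$ for all $\alpha\in\mathcal F_\infty$. There is $C_0$ such that the $p$-feasibility of $(\nu',\ell)$ is the same for all $C_0(1+|\ell|_1)$-deep integer vectors $\nu'\equiv\nu\pmod d$. Let $\mathcal P_p$ be the set of coordinatewise minimal $\ell\ge0$ that are $p$-feasible for such $\nu'$. By Dickson's lemma it is finite. Choose an integer $M\ge1$ bounding $|\ell|_1$ on all the $\mathcal P_p$.

Let $\omega_\ell$ be the coefficient of $y^\ell$ in $\prod_j\big(1+\sum_{R\in\Lambda}\pi_j(R)y_R\big)$. It is the sum, over all ways of assigning the votes in $\ell$ to distinct agents, of the probability that those agents cast those votes.

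**Step 3: lower bound along the subsequence.** We show that for fixed $t$, every $\ell\in\mathcal P_p$ and large $n$ in the subsequence,

$$\Pr(X\in T^{(p)})\ge c_t\,\omega_\ell\,v_t(K_p,z).\tag{7}$$

The system $y\in T^{(p)}$, $N(y)=\nu$, $y_\Lambda=\ell$ has an integer solution for large $n$. Every point of $E_t(z)\cap K_p^t$ violates it by a bounded amount, because $N(X)$ is constant and $X_\Lambda$ has bounded mean and variance. By proximity, at least $c\operatorname{vol}(E_t(z)\cap K_p^t)$ integer solutions lie in $E_{t'}(z)$, for a constant $t'$. So it suffices to prove $\Pr(X=y)\ge c\,\omega_\ell/D(z)$ for each such solution $y$.

Since $\pi_j(\Lambda)\le1-1/q$ and $\sum_j\pi_j(\Lambda)\le qh$,

$$\Pr(X_\Lambda=\ell)\ge\omega_\ell\prod_j(1-\pi_j(\Lambda))\ge c\,\omega_\ell.$$

Condition on which agents vote in $\Lambda$ and on their votes, with $X_\Lambda=\ell$. Under the conditional law $\Pr'$ the votes remain independent, with moments $z'=z+O(1)$. So $y\in E_{t_1}(z')$ for a constant $t_1$. Let $\rho$ be the radius in Claim 2(b) for $t_1+1$.

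For heavy $R$, the edge $\{R,o(R)\}$ has weight at least $\mu_R'/q$. Therefore $\|e_R-e_{o(R)}\|_{z'}^2\le q/\mu'_R\to0$. For large $n$ we can thus apply Claim 2(b) at the point

$$y+\rho\sum_{R\text{ heavy}}(e_R-e_{o(R)}).$$

It gives a histogram $x$ with $\Pr'(X=x)\ge c/D(z)$ and $y_R\le x_R\le y_R+2\rho$ for all heavy $R$. Necessarily $N(x)=\nu$ and $x_\Lambda=\ell$. So $y$ is reached from $x$ by boundedly many moves $e_{o(R)}-e_R$ with $R$ heavy.

Every agent who can vote $R$ votes $o(R)$ with probability at least $1/q$. Hence (4) gives

$$\Pr{}'(X=x-e_R+e_{o(R)})\ge\frac{x_R}{q\mu_R'}\Pr{}'(X=x).$$

At each move $x_R/\mu'_R\to1$. This proves (7).

**Step 4: a general upper bound.** Consider any $\vec\pi$ whose block counts are $u$-deep and congruent to $\nu$ modulo $d$, and whose means on $\Lambda$ are bounded by a fixed constant. For $u\ge C$ we claim that

$$\Pr(X\in T)\le C\sum_p\sum_{\ell\in\mathcal P_p}\omega_\ell\,v_{u+1}(K_p,z)+Ce^{-cu}.\tag{8}$$

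By (3) and a Chernoff bound, outside an event of probability $Ce^{-cu}$ we have $X\in E_u(z)$ and $C_0(1+|X_\Lambda|_1)\le u$. Then $X\in T^{(p)}$ implies $X\in K_p^u$ and $X_\Lambda\ge\ell$ for some $\ell\in\mathcal P_p$.

If $x_\Lambda\ge\ell$, take a union bound over the agents casting the votes in $\ell$, and apply Claim 2(a) and (1) to the conditional law. This gives $\Pr(X=x)\le C\omega_\ell/D(z)$. Now (3) gives (8).

**Step 5: reduction to finitely many parameters.** A *configuration* consists of $Mq$ *core* distributions, each of weight $1$, and $q+q^2$ *bulk* distributions $\pi^b$ with real weights $\lambda_b\ge0$. All are taken from $\Pi$. Its size, moments and block counts are the corresponding weighted sums. Let $\tilde\omega_\ell$ be the coefficient of $y^\ell$ in

$$\prod_{\pi\text{ in the core}}\Big(1+\sum_{R\in\Lambda}\pi(R)y_R\Big)\cdot\exp\Big(\sum_b\lambda_b\sum_{R\in\Lambda}\pi^b(R)y_R\Big).$$

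Let $\mathcal C(n,t)$ be the compact set of configurations of size $n$ with $t$-deep block counts and means at most $h$ on $\Lambda$. For real $n$ and $t\ge1$ define

$$F(n,t)=\min_{\mathcal C(n,t)}\ \sum_p\sum_{\ell\in\mathcal P_p}\tilde\omega_\ell\,v_t(K_p,z).$$

This is within constant factors of a semialgebraic function.

*From agents to configurations.* Take $\vec\pi$ in the subsequence. Choose a core that contains, for each $R\in\Lambda$, $M$ agents with the largest values of $\pi_j(R)$. By Carathéodory's theorem for cones, the total moments of the other agents are those of a bulk. For fixed $t$ and large $n$, this configuration lies in $\mathcal C(n,t)$.

We check that $\tilde\omega_\ell\le M^M\omega_\ell$. Up to a common factorial, both are sums of products over maps from the $|\ell|_1$ votes to agents. For $\omega_\ell$ the map must be injective. For $\tilde\omega_\ell$ non-core agents may repeat. Let each repeated agent keep one vote, and move each further vote $R$ to an unused agent among the top $M$ for $R$. The product does not decrease. The old map takes values in the image of the new one, so each injective map arises at most $M^M$ times.

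By (7), for fixed $t$ and large $n$ in the subsequence,

$$L_n\ge c_tF(n,t).\tag{9}$$

Since $\mathcal C(n,t)$ is nonempty for arbitrarily large $n$, it is nonempty for all large real $n$, by semialgebraicity.

*From configurations to agents.* Take a configuration with $t$-deep block counts, $t\ge C$, whose size $n$ lies in our residue class. The group (6) for $\mathcal F_0$ is nonzero, since it contains differences of sizes in the subsequence. So there are integer vectors congruent to $\nu$ modulo $d$ that have sum $n$ and agree with $\nu$ on $\mathcal F_0$. They form a translate of a fixed lattice of full rank in the corresponding affine space. One of them is therefore within $O(1)$ of the block counts.

Round the bulk weights down, then adjust the largest weight in each block to reach these counts. In a block with unbounded counts along the subsequence, the largest weight is at least $ct$. In any other block the total bulk weight is a fixed integer and is preserved. So the weights stay nonnegative, change by $O(1)$, and grow by at most a constant factor.

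The resulting $\vec\pi\in\Pi^n$ has moments $z+O(1)$ and $\omega_\ell\le C\tilde\omega_\ell$. By (8) with $u=t/C$, and (1),

$$L_n\le CF(n,t)+Ce^{-ct}\tag{10}$$

for every $n$ in the residue class and every $t\ge C$ with $\mathcal C(n,t)\ne\emptyset$.

**Step 6: conclusion.** Apply Claim 1 to the semialgebraic function comparable to $F$.

Suppose its first alternative holds. Fix a large $t$ and a configuration of large size with value $0$, with bulk weights $\lambda$. For each $p$, either $\operatorname{dist}(\mu,K_p)\ge t$, in which case we call $p$ *far*, or $\tilde\omega_\ell=0$ for all $\ell\in\mathcal P_p$.

Fix a vector $\nu^\circ$, independent of $t$, that agrees with $\nu$ on $\mathcal F_0$. Drop the core, set the bulk weights to zero in the blocks with constant counts, and adjust the largest weight in each other block. In this way we obtain weights $\lambda^*\ge0$, supported where $\lambda$ is, whose block counts are those of the configuration minus $\nu^\circ$. Their mean is $\mu+O(1)$, with a constant independent of $t$.

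Now use the original core with bulk weights $\lambda+s\lambda^*$, and round as in Step 5. Every large $n$ in the class arises from some $s\asymp n$. The resulting agents have:

- block counts that are $(st/3)$-deep;
- mean at distance at least $st/3$ from every far cone;
- $\mathbb E|X_\Lambda|_1\le Cs$, with $C$ independent of $t$;
- $\omega_\ell=0$ for all $\ell\in\mathcal P_p$ whenever $p$ is not far.

If $t$ was chosen large enough, Hoeffding's inequality shows that, with probability $1-e^{-cn}$, $X$ avoids the far targets and $C_0(1+|X_\Lambda|_1)\le st/3$. Membership in any other target would then require $X_\Lambda\ge\ell$ for some $\ell$ with $\omega_\ell=0$, which has probability zero. So $L_n\le e^{-cn}$ on the whole class.

Suppose instead that every starting sequence leads to the second alternative. Then (9), with a fixed large $t$, gives $L_n\ge cn^{-\gamma}$ along the subsequence. In particular $\gamma\ge0$. Inequality (10), with $t$ a large multiple of $\log n$, gives $L_n\le n^{-\gamma}(\log n)^C$ on the whole class.

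Comparing these bounds for two starting sequences shows that they yield the same $\gamma$. No starting sequence can then have $n^\gamma L_n\to0$. Hence $L_n\ge cn^{-\gamma}$ for all large $n$ in the class. ∎

## Appendix B. Materials for Section 3

### B.1 Proofs of Theorems 1 and 2

*Theorem 1.* The violating histograms form the union, over feasible pairs $(a,b)$, of the open targets given by $s_x(b)>s_x(a)$ and $w_x(a,c)>0$ for all $c\ne a$. Their cones are the $K_{ab}$. The value of $U_n$ on a finite union is comparable to its maximum over the parts, so Lemma 1(a) gives the result.

A refinement violates CC whenever $r$ does. Conversely, suppose a refinement violates CC at a profile $P$ with Condorcet winner $a$. Then some $b\ne a$ scores at least as much as $a$, so the histogram lies in $K_{ab}$. Under either extra hypothesis, some ranking in $S$ gives $b$ more points than $a$. Adding it to two copies of $P$ shows that $(a,b)$ is feasible. The upper bounds of Lemma 1(a) for the event $X\in K_{ab}$ finish the proof. ∎

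*Theorem 2.* Satisfaction at $x$ depends only on the signs of finitely many integer linear forms at $x$ and at the points $x-e_R$, and on which $x_R$ are positive. So the violating and the satisfying histograms are both finite unions of integer targets. For each target, the condition $T_n\ne\emptyset$ is eventually periodic.

Apply Lemma 1 to the violating targets. On each residue class we obtain case 1, 2 or 3, with dyadic $\gamma$ for finite $\Pi$, unless the violation probability is bounded away from $0$. In that event, Lemma 2 applied to the satisfying targets gives one of cases 4–7. ∎

### B.2 Proof of Example 1

Below, $W_k$ and $W'_k$ denote independent sums of $k$ fair signs.

If $2$ or $3$ is the Condorcet winner, then it is ranked first by a majority and wins. So a violation requires $1$ to be the Condorcet winner.

Suppose $k$ agents use $\pi^2$. Let $Y$ count their votes $213$, and let $Z=X_{123}-X_{231}$. Then $1$ is the Condorcet winner exactly when $|W_{n-k}+Y|<Z$. For $k>n/2$ this is exponentially unlikely, since $w_X(1,2)$ has mean $-k/3$.

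For $k\le n/2$ we have $\Pr(W_{n-k}=s)\le Cn^{-1/2}e^{-cs^2/n}$. Also $\mathbb E|Z|\le\sqrt k$, and $Y-Z\ge k/6$ outside an event of probability $e^{-ck}$. The probability is therefore at most

$$C\sqrt{k/n}\;e^{-ck^2/n}+Cke^{-ck}n^{-1/2}=O(n^{-1/4}).$$

For $k=\lfloor\sqrt n\rfloor$, we have $Z\ge n^{1/4}$ with constant probability, and always $Y,Z\le\sqrt n$. So $1$ is the Condorcet winner with probability $\Omega(n^{-1/4})$. It then loses, because it has at most $\sqrt n$ first places. ∎

### B.3 Proof of Theorem 3

**Decoys and dummies.** Each construction has three *decoys* $b_1,b_2,b_3$. Every vote ranks one of them first, with probabilities $0.4$, $0.3$ and $0.3$, and ranks the other two last. A *dummy* is a block of three alternatives, ranked consecutively in a uniformly random cyclic shift of a fixed order. These choices are independent of everything else.

Outside an event of probability $e^{-cn}$, the following hold in the profile and after deleting any one vote:

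- $b_1$ is the unique plurality winner;
- every non-decoy beats every decoy;
- no member of a dummy is the Condorcet winner.

We ignore the exceptional event. CC then fails exactly when a Condorcet winner exists.

**Step 1: from signs to elections.** A *sign family* is a set of distributions on $\{-1,0,1\}^L$ such that, under each of them, every coordinate is always zero or never zero. Let $H$ be the sum of $n$ independent draws from adversarially chosen members. Say that the family has *rate* $f$ if, coordinatewise,

$$\sup\Pr(H\ge0)=O(f(n))\quad\text{and}\quad\sup\Pr(H\ge B)=\Omega(f(n))\text{ for every constant }B.$$

Given such a family with $f(n)\ge n^{-C}$, we build $\Pi$ for which both violation probabilities are $\Theta(f(n))$.

Use the decoys, an alternative $a$, and dummies $c_1,c_1',\dots,c_L,c_L',e$. For each member of the family and each pair of signs $(\epsilon_1,\epsilon_2)$, draw a vector $g$ from that member and form a vote as follows.

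- If $g_l=1$, put $c_l$ and $c_l'$ below $a$. If $g_l=-1$, put both above $a$.
- If $g_l=0$, put them on opposite sides of $a$, with $c_l$ below exactly when $\epsilon_1=1$.
- Put $e$ below $a$ exactly when $\epsilon_2=1$.

Dummies on the same side of $a$ appear in a fixed order. The resulting $\Pi$ is finite, compact or semialgebraic whenever the family is. The margins of $a$ over $c_l$ and $c_l'$ are $H_l\pm\xi_l$, where $\xi_l$ is not random.

A violation of either axiom requires $a$ to be the Condorcet winner, in the profile or after one deletion. This forces $H\ge0$, which gives both upper bounds.

For the lower bounds, alternate $\epsilon_1$ within each class of agents having the same zero coordinates. Then $|\xi_l|\le2^L$. On the event $H\ge2^L+2$, alternative $a$ beats every $c_l$ and $c_l'$ by at least $2$.

Taking $\epsilon_2=1$ throughout makes $a$ the Condorcet winner, which violates CC. For Par, alternate $\epsilon_2$ starting with $+1$.

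- If $n$ is even, $a$ ties with $e$ and $b_1$ wins. An agent with $e\succ a\succ b_1$ makes $a$ win by abstaining.
- If $n$ is odd, $a$ beats $e$ by one vote and wins. An agent with $b_1\succ a\succ e$ makes $b_1$ win by abstaining.

Such agents exist except with exponentially small probability.

**Step 2: dyadic rates.** Let $\gamma=p/2^{k+1}$ with integers $p,k\ge1$. We use $k+1$ types of agents. Each $\pm$ below is an independent fair sign, and unlisted contributions are zero. The coordinates are:

- for each $i\le k$, one coordinate to which type $i$ contributes $\pm1$ and type $i+1$ contributes $-1$;
- for each $i\le k$, $p$ pairs of coordinates to which type $i$ contributes $\pm(1,-1)$ and type $i+1$ contributes $(1,1)$;
- $p$ further pairs to which type $k$ contributes $\pm(1,-1)$ and type $k+1$ contributes $\pm(1,1)$.

With $n_i$ agents of type $i$,

$$\Pr(H\ge0)=\Pr(|W_{n_k}|\le W'_{n_{k+1}})^p\prod_{i\le k}\Pr(W_{n_i}\ge n_{i+1})\Pr(|W_{n_i}|\le n_{i+1})^p.$$

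Put $N_i=n_i+1$ and $t_i=N_{i+1}/\sqrt{N_i}$. Hoeffding's inequality and the bound $\Pr(W_{n_i}=s)\le CN_i^{-1/2}$ give

$$\Pr(H\ge0)\le C(N_{k+1}/N_k)^{p/2}\prod_{i\le k}e^{-t_i^2/4}\min(1,t_i)^p.$$

By the definition of the $t_i$,

$$(N_{k+1}/N_k)^{p/2}=N_1^{-\gamma}\,t_k^{p/2}\prod_{i<k}t_i^{-p2^{i-1-k}},\qquad n\le(k+1)N_1\prod_{i\le k}\max(1,t_i).$$

The factors $\min(1,t_i)^p$ absorb the negative powers of $t_i$, and the Gaussian factors absorb the positive powers. So $\Pr(H\ge0)=O(n^{-\gamma})$.

For the lower bound take $n_i=\lfloor n^{2^{1-i}}\rfloor$ for $i\ge2$, and give type $1$ to the rest. Even with an extra margin $B$, each factor in the product over $i$ is at least a constant. The remaining factor has order $(n_{k+1}/n_k)^{p/2}\asymp n^{-\gamma}$.

**Step 3: other rates.** Let $\phi:[0,\frac12]\to[0,\frac12]$ be continuous, increasing and concave, with $\phi(0)=0$. For each $\varepsilon\in[0,\frac12]$, include the distribution with the following independent parts:

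- one sign with mean $-\varepsilon$;
- $p$ pairs, each equal to $\pm(1,1)$ with probability $\phi(\varepsilon)$ and to $\pm(1,-1)$ otherwise.

Write $\sum_j\varepsilon_j=t\sqrt n$. The first coordinate of $H$ is nonnegative with probability at most $e^{-t^2/2}$.

For a given pair, let $J$ count the agents contributing $\pm(1,1)$. Concavity gives $\mathbb EJ\le(1+t)n\phi(n^{-1/2})$ and $\phi(n^{-1/2})\ge cn^{-1/2}$. Also $J\le3n/4$ except with exponentially small probability. So the pair is nonnegative with probability

$$\Pr(|W_{n-J}|\le W_J')\le C\sqrt{(1+t)\phi(n^{-1/2})}.$$

Multiplying gives $\Pr(H\ge0)=O(\phi(n^{-1/2})^{p/2})$. Taking every $\varepsilon_j=n^{-1/2}$ attains this order with any constant margin, since $J$ then concentrates around a mean tending to infinity.

The choice $\phi(\varepsilon)=\varepsilon^{1/k}/2$ gives a compact semialgebraic family of rate $n^{-p/(4k)}$. The choice $\phi(\varepsilon)=1/(2+\log(1/\varepsilon))$ with $p=2$ gives a compact family of rate $1/\log n$. This proves (a) and (b).

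**Step 4: part (c).** A *triple* is a block of alternatives $1,2,3$, ordered internally by one of two laws:

- law $\alpha$ is uniform on $\{123,231\}$;
- law $\beta$ gives $123$, $312$ and $231$ probabilities $\frac14$, $\frac14$ and $\frac12$.

Suppose $k$ agents use $\beta$ and the rest use $\alpha$. Let $J$ count the votes $312$, and let $W$ be the margin of $1$ over $2$, which is a sum of $n$ fair signs. The margins of $1$ over $3$ and of $2$ over $3$ are $W-2J$ and $n-2J$. So, apart from an exponentially unlikely event, the triple has no internal Condorcet winner exactly when $0\le W\le2J$. The probability $\vartheta_k$ of this satisfies

$$c\min(1,k/\sqrt n)\le\vartheta_k\le C(k+1)/\sqrt n.$$

The upper bound uses $J\le k$. For the lower bound, expose $k'=\min(k,\lfloor\sqrt n\rfloor)$ of the $\beta$-votes. With constant probability at least $k'/4$ of them are $312$. The remaining signs then put $W$ in the required interval with probability at least $ck'/\sqrt n$.

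*First model.* Use the decoys, a triple $A$, and dummies $d,d'$. Two distributions use $\alpha$, with block orders $d\succ A\succ d'$ and $d'\succ A\succ d$. Let $\xi$ be the difference between their numbers of agents. The third distribution uses $\beta$. Independently, it puts $A$ above both dummies with probability $\frac34$, and below both otherwise.

The margins of $A$ over the dummies are $V\pm\xi$, where $V$ is a sum of $k$ signs of mean $\frac12$. The satisfaction probability is therefore comparable to $\vartheta_k+\Pr(V\le|\xi|)$. The second term is always at least $4^{-k}$, and it is at most $Ce^{-ck}$ when $|\xi|\le1$. The minimum over $k$ and $\xi$ is $\Theta(n^{-1/2}\log n)$.

*Second model.* Use the decoys, dummies $d,d'$, and two triples $A,B$ that share the same internal order in every vote. Two distributions use $\alpha$, with block orders $d\succ A\succ B\succ d'$ and $d'\succ B\succ A\succ d$. Let $\xi$ be the first count minus the second. The third uses $\beta$, with an independent fair choice between $A\succ d'\succ B\succ d$ and $B\succ d\succ A\succ d'$.

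Let $V$ be the sum of the corresponding $k$ fair signs. The margins of $A$ over $B,d,d'$ are $V+\xi$, $V-\xi$, $k+\xi$. Those of $B$ over $A,d',d$ are $-V-\xi$, $-V+\xi$, $k-\xi$. So a triple beats all other blocks exactly when $|V|>|\xi|$.

For even $n$, $V$ and $\xi$ have the same parity. Hence $\Pr(|V|\le|\xi|)\ge c(k+1)^{-1/2}$, and this order is attained when $|\xi|\le1$. The smoothed satisfaction is therefore comparable to

$$\min_k\big(\vartheta_k+(k+1)^{-1/2}\big)\asymp n^{-1/6}.\qquad∎$$
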